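# Monotonicity in the Starting Point for Symmetric Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the distance to stationarity of a real-valued Langevin diffusion with a symmetric log-concave target is a non-decreasing function of $|X_0|$. This holds at every time and for every $f$-divergence, including total variation. The same is true in higher dimensions for the target $e^{-|x|}$ and for the uniform target on a ball. For the targets $e^{-|x|^\beta}$ on the line with $0<\beta<1$, however, the mode is at every time a strict local *maximum* of the total variation distance.

**Keywords:** Langevin diffusion; starting point; coupling; convex order; Neumann heat kernel.

## 1. Introduction

Convergence bounds for Markov processes depend on the starting state, and they usually favour a start near the mode. For example, Roberts and Rosenthal (2016) consider Langevin diffusions on $\mathbf R$ with certain symmetric unimodal targets, such as $e^{-|x|^\beta}$ with $\beta>1$. They bound the total variation distance from a starting point $y$ by using the hitting time of $0$, and so obtain a bound which grows with $|y|$. We ask whether the *true* distance does the same. Is it always at least as good to start closer to the mode?

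Under their assumptions the answer can be no. For symmetric log-concave targets on $\mathbf R$ the answer is yes, at all times and simultaneously for total variation, relative entropy and every other $f$-divergence (Proposition 3). For the targets $e^{-|x|^\beta}$ on $\mathbf R$, the threshold is exactly $\beta=1$. If $\beta\ge1$, the mode is a best starting point at every time. If $\beta<1$, then at every time it is strictly worse in total variation than all sufficiently close points (Proposition 5). In every dimension $d\ge2$, we prove the same monotonicity for uniform and centred truncated Gaussian targets on a ball (Proposition 7), and for the target $e^{-|x|}$ (Proposition 10). General radial log-concave targets in dimension $d\ge2$ remain open.

The closest earlier result is the Laugesen–Morpurgo conjecture (see Bañuelos et al., 2009), proved by Pascu and Gageonea (2011). It says that the diagonal of the Neumann heat kernel of a ball is strictly increasing in the radius. This answers our question for the uniform target and the $\chi^2$ divergence, which can be read off from the diagonal. Proposition 7 extends their inequality, in non-strict form, to all convex functionals of the kernel. In a related direction, Ding et al. (2010) show that the separation distance of a lazy birth-and-death chain is largest at an endpoint. Apart from explicit Gaussian calculations, we know of no earlier monotonicity result of this kind for total variation or entropy.

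On the line, our proof uses the anti-coupling of Roberts and Rosenthal, i.e. the reflection coupling of Lindvall and Rogers (1986). Following Pascu and Gageonea, we track the midpoint of the coupled pair. The new step is to use the resulting invariance twice: first on the transition density, and then on its level sets. On the ball we replace the coupling by a maximum principle. The target $e^{-|x|}$ needs a different argument, which compares the gradients of the transition density at its two ends.

## 2. Assumptions and Distances

Let $\pi\propto e^{-U}$ be a probability density on $\mathbf R^d$ or on a ball. Let $\{X_t\}$ be its Langevin diffusion, $dX_t=-\frac12\nabla U(X_t)\,dt+dB_t$, normally reflected in the case of a ball. It has generator $L=\frac12(\Delta-\nabla U\cdot\nabla)$ and semigroup $P_t$. If $d=1$ and $U'$ is unbounded near $0$, we mean the diffusion with scale density $1/\pi$ and speed density $2\pi$.

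On the line we consider two alternative assumptions.

**(A1)** $U:\mathbf R\to\mathbf R$ is even and convex.

**(A2)** $U:\mathbf R\to\mathbf R$ is even and continuous. On $(0,\infty)$ it is smooth and concave, but not affine.

Thus $U(x)=|x|^\beta$ satisfies (A1) if $\beta\ge1$, and (A2) if $0<\beta<1$.

Write $\mathbf P_y(X_t\in dz)=h_t(y,z)\,\pi(dz)$. We use the following standard facts, which hold for all the targets below (see Itô and McKean, 1965, Section 4.11, for $d=1$; for $d\ge2$ they follow from parabolic regularity). The function $h$ is positive, symmetric in $(y,z)$, and $C^1$ in $(t,y,z)$ for $t>0$. It is a weak solution of
$$\partial_th=L_yh=L_zh,$$
and is smooth wherever $U$ is smooth at both $y$ and $z$. Off the diagonal, $h$ and its first spatial derivatives are bounded in $t$, locally uniformly in $(y,z)$. When $d=1$, we have $\partial_y(\pi(y)\partial_yh)=2\pi(y)\partial_th$ classically, and $P_tg$ is $C^1$ for bounded $g$.

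If $\pi$ is invariant under the reflection $\iota$ in a hyperplane, then
$$h_t(y,z)\ \ge\ h_t(y,\iota z)\qquad\text{for $y,z$ on the same side of the hyperplane.}\tag{1}$$
Indeed, the difference is the transition density of the diffusion killed on the hyperplane.

For convex $\Phi:(0,\infty)\to\mathbf R$, let
$$D_\Phi(t,y)=\int\Phi\big(h_t(y,z)\big)\,\pi(dz)\ \in(-\infty,\infty].$$
The choice $\Phi(x)=(x-1)_+$ gives the total variation distance $\|\mathcal L_y(X_t)-\pi\|$. The choice $x\log x$ gives relative entropy, and $x^2$ gives $h_{2t}(y,y)$. We write
$$y\preceq y'\quad\text{if}\quad D_\Phi(t,y)\le D_\Phi(t,y')\ \text{ for all $t>0$ and all convex $\Phi$.}$$
Call a convex $\Phi$ *regular* if it is smooth, vanishes near $0$, and is affine near $\infty$.

**Lemma 1.** *To prove $y\preceq y'$, it suffices to consider the functions $\Phi(x)=(x-c)_+$ with $c>0$. It also suffices to consider regular $\Phi$.*

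**Proof.** Up to an affine function, any convex $\Phi$ equals
$$\int_{(0,1]}(c-x)_+\,\Phi''(dc)+\int_{(1,\infty)}(x-c)_+\,\Phi''(dc).$$
Affine functions contribute a constant to $D_\Phi$, and $(c-x)_+-(x-c)_+$ is affine. So the first claim follows from Tonelli's theorem. The second follows because $(x-c)_+$ is a uniform limit of regular functions. ∎

## 3. Monotonicity: Log-Concave Case

Let $d=1$. For $y\ge0$, let $\mathcal C_y$ be the set of measurable functions $g$ such that
$$g(x)\ge g(x')\qquad\text{whenever }x\ge x'\text{ and }0\le x+x'\le2y.$$
If $g\in\mathcal C_y$ and $\psi$ is non-decreasing, then clearly $\psi\circ g\in\mathcal C_y$.

**Lemma 2.** *Assume (A1). If $g\in\mathcal C_y$ is bounded, then $P_tg\in\mathcal C_y$.*

**Proof.** Take $U'$ to be the average of the one-sided derivatives of $U$, so that it is odd and non-decreasing. Let $x\ge x'$ with $0\le x+x'\le2y$. Start copies $\{X_t\}$ and $\{X'_t\}$ of the diffusion at $x$ and $x'$. Drive them by $B$ and $-B$ until they meet at time $\tau$, and let them agree afterwards.

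Before time $\tau$ we have $X_t>X'_t$, and the sum $S_t=X_t+X'_t$ satisfies
$$dS_t=-\tfrac12\big[U'(X_t)-U'(-X'_t)\big]\,dt.$$
The bracket is non-negative when $S_t\ge0$, and non-positive when $S_t\le0$. So $S_t^2$ is non-increasing, and by continuity $S_t$ cannot change sign. Hence $0\le S_t\le2y$ for $t<\tau$. It follows that $g(X_t)\ge g(X'_t)$ for all $t$, and we take expectations. ∎

**Proposition 3.** *Assume (A1). If $|y|\le|y'|$, then $y\preceq y'$. In particular, $\|\mathcal L_y(X_t)-\pi\|$ is a non-decreasing function of $|y|$ for every $t>0$.*

**Proof.** Fix $t,c>0$, and let
$$F(x)=\int\big(h_t(x,z)-c\big)_+\,\pi(dz)=\sup_A\big[P_t\mathbf 1_A(x)-c\,\pi(A)\big].$$
This function is even, and it is continuous by Scheffé's lemma. By Lemma 1, it is enough to show that it is non-decreasing on $[0,\infty)$.

Fix $y\ge0$. Since $(x'-y)^2-(x-y)^2=(x-x')(2y-x-x')$, the indicator of $I=[y-\epsilon,y+\epsilon]$ lies in $\mathcal C_y$. By Lemma 2, so does $P_t\mathbf 1_I/\pi(I)$. Letting $\epsilon\downarrow0$ gives $h_t(y,\cdot)\in\mathcal C_y$.

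Now let $A=\{z:h_t(y,z)>c\}$, the set which attains the supremum at $x=y$. Then $\mathbf 1_A\in\mathcal C_y$. A second application of Lemma 2 shows that $G=P_t\mathbf 1_A$ lies in $\mathcal C_y$. In particular $G(y+\epsilon)\ge G(y-\epsilon)$ for all $\epsilon>0$, so $G'(y)\ge0$. Therefore
$$\liminf_{\epsilon\downarrow0}\frac{F(y+\epsilon)-F(y)}{\epsilon}\ \ge\ \lim_{\epsilon\downarrow0}\frac{G(y+\epsilon)-G(y)}{\epsilon}\ \ge\ 0.$$
A continuous function with this property at every $y\ge0$ is non-decreasing on $[0,\infty)$. ∎

**Example.** Let $\pi(x)\propto e^{-|x|^\beta}$ with $\beta\ge1$. Then the time needed to come within any given distance of stationarity is non-decreasing in $|y|$. Since $\Phi$ is convex, any bound proved for the starting point $y$ also holds for every initial distribution on $[-y,y]$.

**Example.** Let $\pi$ be a product of $d$ densities satisfying (A1). Then $h_t$ is also a product, and $x\mapsto\Phi(\kappa x)$ is convex for each $\kappa>0$. Changing one coordinate at a time shows that $y\preceq y'$ whenever $|y_i|\le|y'_i|$ for all $i$. For the standard Gaussian target on $\mathbf R^d$, rotation invariance then gives $y\preceq y'$ whenever $|y|\le|y'|$.

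**Remark.** Roberts and Rosenthal obtain the same bound for $\{|X_t|\}$ as for $\{X_t\}$, but Proposition 3 fails for $\{|X_t|\}$. For the standard normal target, the Hermite expansion shows that the total variation distance of $|X_t|$ from stationarity is $Ce^{-t}|y^2-1|+o(e^{-t})$ with $C>0$. So $y=1$ is eventually better than $y=0$.

## 4. Non-Monotonicity: Log-Convex Case

We now assume (A2). The behaviour near the mode is decided by the two derivatives
$$u(t,z)=\partial_yh_t(0,z),\qquad v(t,z)=-\partial_zh_t(0,z).$$

**Lemma 4.** *Assume (A2). Then $0<u(t,z)<v(t,z)$ for all $t,z>0$.*

We prove this in Section 7, using the hitting time of $0$.

**Proposition 5.** *Assume (A2). For every $t>0$ there is $C_t>0$ such that*
$$\|\mathcal L_y(X_t)-\pi\|=\|\mathcal L_0(X_t)-\pi\|-C_t\,y^2+o(y^2)\qquad\text{as }y\to0.$$

**Proof.** Since $U$ is concave on $(0,\infty)$ and $e^{-U}$ is integrable, we have $0<U'\le U'(1)$ on $[1,\infty)$. Let $T$ be the hitting time of $1$. For $|y|\le\frac12$ and $z>1$,
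$$h_t(z,y)=\mathbf E_z\big[h_{t-T}(1,y);\,T<t\big]\le C\,\mathbf P_z(T<t).$$
By this and symmetry, $h_t(y,z)\to0$ as $|z|\to\infty$, uniformly in $|y|\le\frac12$.

By Lemma 4, $h_t(0,\cdot)$ has negative derivative on $(0,\infty)$, so it equals $1$ at a unique $\zeta>0$. Write $u=u(t,\zeta)$ and $v=v(t,\zeta)$. By the implicit function theorem and the decay just shown, for small $y$ the set $\{z:h_t(y,z)>1\}$ is an interval $(\zeta_-(y),\zeta_+(y))$. Its endpoints are $C^1$, with $\zeta_\pm(0)=\pm\zeta$ and $\zeta_\pm'(0)=u/v$.

Hence $F(y)=\|\mathcal L_y(X_t)-\pi\|$ satisfies
$$\pi(y)F'(y)=\int_{\zeta_-(y)}^{\zeta_+(y)}\pi(y)\,\partial_yh_t(y,z)\,\pi(dz).$$
This vanishes at $y=0$, since $\partial_yh_t(0,\cdot)$ is odd. Its derivative there is $\pi(0)$ times
$$2\int_{-\zeta}^{\zeta}\partial_th_t(0,z)\,\pi(dz)+2\pi(\zeta)\frac{u^2}{v}\ =\ -2\pi(\zeta)\,v+2\pi(\zeta)\frac{u^2}{v},$$
where we used $2\pi(z)\partial_th=\partial_z(\pi(z)\partial_zh)$. The result follows with $C_t=\pi(\zeta)(v^2-u^2)/v$, which is positive by Lemma 4. ∎

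**Example.** Roberts and Rosenthal assume that $U$ is even and $C^1$, with $U'\ge0$ on $[0,\infty)$ and $U'\ge b>0$ on $[1,\infty)$. These assumptions do not imply monotonicity.

To see this, fix $t>0$. The potential $U(x)=|x|-e^{-|x|}$ satisfies (A2), so some $y>0$ is strictly better than $0$ in total variation at time $t$. The potentials with $U_n'(x)=(1+e^{-|x|})\tanh(nx)$ satisfy their assumptions. The drifts are uniformly bounded, and $U_n'\to U'$ almost everywhere and in $L^1$. So the targets converge in total variation, and by Girsanov's theorem so do the laws at time $t$. Hence $y$ is still strictly better than $0$ for all large $n$.

## 5. Monotonicity: Ball Case

Let $d\ge2$, and let $\pi\propto e^{-U}$ on the ball $\{|z|\le R\}$. Write $r=|z|$, and fix $s_0\in(0,R]$. We assume the following.

**(A3)** $U=U(r)$ is a smooth radial function on the closed ball, and $a(r)=U'(r)/r$ satisfies $U''(r)\ge s_0|a'(r)|$ for $0<r\le R$.

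Let $K_s=(z_1-s)\partial_2-z_2\partial_1$, which generates rotations about the point $se_1$. Call $g$ *axial* if it is invariant under the orthogonal maps that fix $e_1$. An axial $g$ satisfies $z_j\partial_2g=z_2\partial_jg$ for $j\ge2$, and hence
$$s\,z_2\,(z\cdot\nabla g)=(r^2-sz_1)\,K_0g-r^2K_sg.\tag{2}$$
Let $\mathcal K_s$ be the set of smooth axial functions $g$ on the closed ball, with zero normal derivative, such that
$$K_0g\le0\quad\text{and}\quad K_sg\le0\qquad\text{on }\{z_2\ge0\}.$$
This set is preserved by composition with smooth non-decreasing functions.

**Lemma 6.** *Assume (A3), and let $0<s<s_0$. Then $P_t$ maps $\mathcal K_s$ into itself.*

**Proof.** Let $g\in\mathcal K_s$ and $G=P_tg$. Then $G$ is axial and smooth for $t>0$, with zero normal derivative. Its gradient is continuous up to $t=0$.

Rotations about the origin commute with $P_t$, so $K_0G=P_tK_0g$. Since $K_0g$ is odd in $z_2$, inequality (1) gives $K_0G\le0$ on $\{z_2\ge0\}$.

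Differentiating the equation $\partial_tG=LG$ gives
$$(\partial_t-L)\,\partial_2G=-\tfrac12\Big[a\,\partial_2G+\frac{a'}{r}\,z_2\,(z\cdot\nabla G)\Big].$$
Using $K_s=K_0-s\partial_2$, identity (2), and $U''=a+ra'$, we obtain
$$\big(\partial_t-L+\tfrac12U''\big)K_sG=\tfrac12\Big(U''-s\,a'\,\frac{z_1}{r}\Big)K_0G.$$
By (A3), the right side is non-positive on the half-ball $\{z_2>0\}$.

On the flat part of the boundary of the half-ball, $K_sG=0$ because $G$ is even in $z_2$. On the spherical part, $z\cdot\nabla G=0$, so (2) gives
$$R^2K_sG=(R^2-sz_1)K_0G\le0.$$
Finally, $K_sG\le0$ at $t=0$. By the maximum principle, $K_sG\le0$ on the half-ball for all $t$. ∎

**Proposition 7.** *Assume (A3). If $|y|\le|y'|\le s_0$, then $y\preceq y'$.*

**Proof.** Let $y=se_1$ with $0<s<s_0$. Let $g_\epsilon$ be a smooth non-increasing function of $|z-y|^2$, supported within a small distance $\epsilon$ of $y$, with $\int g_\epsilon\,d\pi=1$. Then $K_sg_\epsilon=0$, and $K_0g_\epsilon=s\,\partial_2g_\epsilon\le0$ on $\{z_2\ge0\}$. So $g_\epsilon\in\mathcal K_s$. Since $P_tg_\epsilon\to h_t(y,\cdot)$ in $C^1$, Lemma 6 gives $h_t(y,\cdot)\in\mathcal K_s$.

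Let $\Phi$ be regular. Then $\Phi'(h_t(y,\cdot))\in\mathcal K_s$. By Lemma 6 again, $G=P_t[\Phi'(h_t(y,\cdot))]$ lies in $\mathcal K_s$. At the point $y+\epsilon e_2$, the inequality $K_sG\le0$ reads $-\epsilon\,\partial_1G\le0$. Letting $\epsilon\downarrow0$ gives $\partial_1G(y)\ge0$. Hence
$$\frac{d}{ds}D_\Phi(t,se_1)=\int\partial_{y_1}h_t(y,z)\,\Phi'\big(h_t(y,z)\big)\,\pi(dz)=\partial_1G(y)\ge0.$$
The result follows from rotation invariance, continuity and Lemma 1. ∎

**Example.** If $U(z)=a|z|^2/2$ with constant $a\ge0$, then (A3) holds with $s_0=R$. The case $a=0$ is reflected Brownian motion. So for $1\le p\le\infty$, the $L^p$ norm of the Neumann heat kernel of a ball is non-decreasing in the radius of the starting point, and its entropy is non-increasing. The case $p=2$ is the non-strict Laugesen–Morpurgo inequality.

## 6. Monotonicity: Exponential Case

Let $d\ge2$ and $\pi(x)\propto e^{-|x|}$ on $\mathbf R^d$. Here $U''=0$ while $a'\ne0$, so the previous argument does not apply. Write
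$$s=|y|,\qquad r=|z|,\qquad\sigma=r+s,\qquad\rho=|z-y|.$$
The generator is conjugate to the Coulomb Hamiltonian, and the next lemma is essentially due to Hostler (1964, 1970). We include a proof in Section 8.

**Lemma 8.** *For each $t>0$ there is a function $k$ such that $h_t(y,z)=k(\sigma,\rho)$ for all distinct non-zero $y,z$.*

It implies that the transition density has the larger gradient at whichever end is closer to the origin.

**Lemma 9.** *If $|y|\le|z|$, then $|\nabla_yh_t(y,z)|\ge|\nabla_zh_t(y,z)|$.*

**Proof.** We can evaluate $k(\sigma,\rho)$ at two points of modulus $\sigma/2$ separated by the angle $\theta=2\arcsin(\rho/\sigma)$. So $k$ is smooth for $0<\rho<\sigma$, and $k_\rho\le0$ by (1). Moreover $\partial\theta/\partial\sigma=-2\rho/(\sigma\sqrt{\sigma^2-\rho^2})$, and by symmetry $\partial_\theta h\to0$ as the points become antipodal. Hence
$$\sqrt{\sigma^2-\rho^2}\;k_\sigma\to0\qquad\text{as }\rho\uparrow\sigma.\tag{3}$$

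For general $y,z$, the triangle with vertices $0,y,z$ has angles at $z$ and $y$ with cosines
$$c_z=\frac{r^2+\rho^2-s^2}{2r\rho},\qquad c_y=\frac{s^2+\rho^2-r^2}{2s\rho},$$
so that
$$c_z-c_y=\frac{(r-s)(\sigma^2-\rho^2)}{2rs\rho}.\tag{4}$$
By the chain rule,
$$2L_zh=k_{\sigma\sigma}+k_{\rho\rho}+\frac{d-1}{\rho}k_\rho-k_\sigma+c_z(2k_{\sigma\rho}-k_\rho)+\frac{d-1}{r}k_\sigma.$$
The same formula holds for $2L_yh$, with $c_y$ and $s$ in place of $c_z$ and $r$. Every pair with $0<\rho<\sigma$ arises from points with $r\ne s$. Using $L_zh=L_yh$ and (4), and dividing by $r-s$, we get
$$(\sigma^2-\rho^2)\big(k_{\sigma\rho}-\tfrac12k_\rho\big)=(d-1)\,\rho\,k_\sigma.$$
Equivalently,
$$\partial_\rho\Big[(\sigma^2-\rho^2)^{(d-1)/2}\,k_\sigma\Big]=\tfrac12(\sigma^2-\rho^2)^{(d-1)/2}\,k_\rho\ \le\ 0.$$
(For $d=3$, a related identity on the diagonal is due to March, 1986.) By (3), the expression in square brackets tends to $0$ as $\rho\uparrow\sigma$. So it is non-negative, i.e. $k_\sigma\ge0$.

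Finally,
$$|\nabla_yh|^2-|\nabla_zh|^2=-2\,k_\sigma k_\rho\,(c_z-c_y),$$
which by (4) is non-negative when $r\ge s$. The configurations with $\rho=0$ or $\rho=\sigma$ follow by continuity. ∎

**Proposition 10.** *Let $\pi(x)\propto e^{-|x|}$ on $\mathbf R^d$, with $d\ge2$. If $|y|\le|y'|$, then $y\preceq y'$.*

**Proof.** Let $\Phi$ be regular, and let $F(y)=D_\Phi(t,y)$. The drift is bounded, so $h_t(y,z)\pi(z)\le Ce^{-|y-z|^2/C}$ for some $C=C(t)$ (Aronson, 1968). Thus $h_t(y,z)\to0$ as $|z|\to\infty$, locally uniformly in $y$. In particular, $F$ is a $C^1$ radial function.

Let $\eta$ be smooth, radial, non-increasing and compactly supported. Then $\psi(y,z)=\eta(y)\Phi'(h_t(y,z))$ is $C^1$ with compact support. We integrate $L_yh=L_zh$ against $\psi$ and the measure $\pi\times\pi$, obtaining
$$\iint\nabla_y\psi\cdot\nabla_yh=\iint\nabla_z\psi\cdot\nabla_zh.$$
Put $\Gamma=|\nabla_yh|^2-|\nabla_zh|^2$. Since $h$ is symmetric and $\Gamma$ is antisymmetric in $(y,z)$, this gives
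$$\int\nabla\eta\cdot\nabla F\,d\pi=-\iint\eta(y)\,\Phi''(h)\,\Gamma=-\iint_{|y|<|z|}\big[\eta(y)-\eta(z)\big]\,\Phi''(h)\,\Gamma.$$
The right side is non-positive by Lemma 9. The radial derivative of $-\eta$ can be any non-negative smooth function with compact support in $(0,\infty)$. So the radial derivative of $F$ is non-negative, and Lemma 1 applies. ∎

**Remark.** For the targets $e^{-|x|^\beta}$ in dimension $d\ge2$, we have now proved monotonicity for $\beta=1$, for $\beta=2$, and for the ball, which corresponds to $\beta=\infty$. We have not proved it for other values of $\beta$.

## 7. Proof of Lemma 4

Both $u$ and $v$ are smooth for $t,z>0$, and
$$(\partial_t-L)u=0,\qquad(\partial_t-L)v=\tfrac12|U''|\,v.\tag{5}$$
We have $u\ge0$ by (1). Also $v\ge0$, because $\{|X_t|\}$ is stochastically monotone, so that $\mathbf P_z(|X_t|\le\epsilon)$ is non-increasing in $z\ge0$.

Let $H$ be the hitting time of $0$, and fix $\lambda>0$. Let $\varphi$ be the positive decreasing solution of $L\varphi=\lambda\varphi$ on $\mathbf R$ with $\varphi(0)=1$. It is $C^1$, and $\varphi(z)=\mathbf E_ze^{-\lambda H}$ for $z\ge0$. The usual formula for the Green function reads
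$$\int_0^\infty e^{-\lambda t}h_t(y,z)\,dt=\frac{\varphi(-y)\,\varphi(z)}{-\pi(0)\,\varphi'(0)},\qquad y\le z.$$
So the Laplace transforms of $u$ and $v$ in $t$ are
$$\hat u(z)=\frac{\varphi(z)}{\pi(0)},\qquad\hat v(z)=\frac{\varphi'(z)}{\pi(0)\,\varphi'(0)}.$$
In particular, $\pi(0)\,u(\cdot,z)$ is the density of $H$ under $\mathbf P_z$. Since $\mathbf P_z(H<t)>0$ for every $t>0$, the strong maximum principle gives $u>0$.

Now let $N=\hat v-\hat u$. This function is continuous on $[0,\infty)$, with $N(0)=0$. It is also bounded, since on $[1,\infty)$ the bounded function $\varphi$ solves a second-order equation with bounded coefficients, and so has a bounded derivative. On $(0,\infty)$ we have $(\lambda-L)N=\frac12|U''|\hat v$.

Apply Dynkin's formula up to the exit time of $(1/n,n)$, and let $n\to\infty$. By bounded and monotone convergence,
$$N(z)=\tfrac12\,\mathbf E_z\int_0^He^{-\lambda\tau}\,|U''(X_\tau)|\,\hat v(X_\tau)\,d\tau.$$
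The right side is the Laplace transform of the non-negative function
$$t\ \mapsto\ \tfrac12\,\mathbf E_z\int_0^{H\wedge t}|U''(X_\tau)|\,v(t-\tau,X_\tau)\,d\tau.$$
By uniqueness of Laplace transforms and continuity, $v\ge u$ everywhere.

By (5), $v-u$ is therefore a non-negative supersolution. If it vanished at some $(t_0,z_0)$, the strong maximum principle would make it vanish on $(0,t_0]\times(0,\infty)$. Then (5) would give $|U''|v=0$ there. This is impossible, since $v\ge u>0$ and $U$ is not affine on $(0,\infty)$. ∎

## 8. Proof of Lemma 8

We use the classical reduction of the Coulomb problem to a harmonic oscillator (cf. Duru and Kleinert, 1979). By rotation invariance, take $y=se_1$, and write $z=(z_1,z_\perp)$.

For $w=(p,q)\in\mathbf R^{d-1}\times\mathbf R^{d-1}$, set
$$z_1+i|z_\perp|=\tfrac12\big(|p|+i|q|\big)^2,\qquad\text{so that}\qquad|w|^2=2r,\quad|p|^2=r+z_1.$$
An axial function $g(z)$ then becomes a function $\tilde g(w)$. The point $y$ corresponds to $w_0=(p_0,0)$ with $|p_0|^2=2s$.

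Let $\tilde L=\frac12(\Delta-w\cdot\nabla)$ be the Ornstein–Uhlenbeck generator on $\mathbf R^{2d-2}$, and let $\gamma$ be the standard Gaussian measure. The squaring map is conformal with Jacobian $|w|^2$, and $|z_\perp|^{d-2}=|p|^{d-2}|q|^{d-2}$. It follows that
$$\tilde L\tilde g=|w|^2\,\widetilde{Lg},\qquad\int\tilde g\,|w|^2\,d\gamma=(2d-2)\int g\,d\pi.\tag{6}$$

Let $f$ be smooth, axial and compactly supported, and let $g=\int_0^\infty e^{-\lambda t}P_tf\,dt$ with $\lambda>0$. Then $\tilde g$ is bounded. Away from the origin it is smooth and satisfies $(\lambda|w|^2-\tilde L)\tilde g=|w|^2\tilde f$. Since $2d-2\ge2$, the Ornstein–Uhlenbeck process $\{W_\tau\}$ started at $w_0$ never hits the origin. So Itô's formula gives
$$g(y)=\mathbf E_{w_0}\int_0^\infty\exp\Big(-\lambda\int_0^\tau|W_{\tau'}|^2\,d\tau'\Big)\,|W_\tau|^2\,\tilde f(W_\tau)\,d\tau.$$

By Mehler's formula, the semigroup of $\tilde L-\lambda|w|^2$ has a kernel with respect to $\gamma$ of the form
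$$m_0\,\exp\big\{-m_1(|w_0|^2+|w|^2)+m_2\,w_0\cdot w\big\},$$
where $m_0,m_1,m_2$ depend only on $\tau$, $\lambda$ and $d$. Here $|w_0|^2+|w|^2=2\sigma$ and $w_0\cdot w=p_0\cdot p$. Also
$$|p_0|^2|p|^2=2s(r+z_1)=\sigma^2-\rho^2.$$
Let $J(x)$ be the average of $e^{x\omega_1}$ over unit vectors $\omega\in\mathbf R^{d-1}$. We average over the direction of $p$ and use (6). Since $f$ is arbitrary and $h_t(y,\cdot)$ is axial, we obtain
$$\int_0^\infty e^{-\lambda t}h_t(y,z)\,dt=(2d-2)\int_0^\infty m_0\,e^{-2m_1\sigma}\,J\big(m_2\sqrt{\sigma^2-\rho^2}\,\big)\,d\tau$$
for almost every $z$. Both sides are continuous for $z\ne y$, so the identity holds for all such $z$. For every $\lambda$, the right side depends on $(y,z)$ only through $(\sigma,\rho)$. The lemma follows by uniqueness of Laplace transforms. ∎
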